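# Greedy approximation in Banach spaces without uniform smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Banach space with modulus of smoothness $\rho(u)\le\gamma u^q$, Temlyakov's Weak Chebyshev Greedy Algorithm approximates every element of the closed convex hull $\mathcal A_1(\mathcal D)$ of a dictionary with error $O((1+t_1^p+\dots+t_m^p)^{-1/p})$, where $1/p+1/q=1$. We keep its weak greedy step and its Chebyshev step, but replace the norming functional by a functional chosen with the help of $\mathcal A_1(\mathcal D)$. For the new algorithm we prove an error estimate under a weaker hypothesis, the existence of smooth majorants of a $K$-functional. It contains Temlyakov's rate. For a relatively compact dictionary in any real Banach space and $t_k\ge t>0$, it bounds the error by $Ct^{-1}\epsilon_n(\mathcal A_1(\mathcal D))$ after $Ct^{-2}\ln(2/t)\,n$ steps. Here $\epsilon_n$ is the entropy number and $C$ is absolute. In $\ell_s^d$, $2\le s\le\infty$, with $t_k=1$, it gives the error $C(\ln(2+d/m)/m)^{1/2}$ for every dictionary. The majorants characterize the power rates of deterministic greedy methods with bounded coefficient sums, when the rate is required for every weakness parameter and every dictionary with a given hull. Finally, for $1<q<2$ we construct a space with $\rho(u)\le u^q/q$ in which the entropy estimate fails for every deterministic choice of functionals that ignores the dictionary.

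## 1. Introduction

A greedy algorithm builds an $m$-term approximant by repeatedly asking for an element of the dictionary on which a given functional is large. The classical error estimates for such algorithms rest on the smoothness of the norm. This paper identifies the property of the pair (space, dictionary) that governs the rate when the functional may be chosen freely.

Let $X$ be a real Banach space. By a dictionary we mean a symmetric set $\mathcal D\subset X$ with $\sup_{g\in\mathcal D}\|g\|=1$. This includes the dictionaries of [T1]. Let $K:=\mathcal A_1(\mathcal D)$ be its closed convex hull, and let $\|\cdot\|_K$ be the gauge of $K$ on $L:=\bigcup_n nK$. For $F\in X^*$ put
$$\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}F(g)=\sup_{g\in K}F(g).$$
Fix a weakness sequence $\tau=\{t_k\}$ with $0<t_k\le1$. The letter $C$ denotes absolute constants unless parameters are displayed.

At step $m$ the Weak Chebyshev Greedy Algorithm (WCGA) takes a norming functional $F$ of the residual $f_{m-1}$ and selects $\varphi_m\in\mathcal D$ with $F(\varphi_m)\ge t_m\|F\|_{\mathcal D}$. It then subtracts from $f$ its best approximant from $\Phi_m:=\operatorname{span}(\varphi_1,\dots,\varphi_m)$. Suppose that
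$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\frac{\|x+uy\|+\|x-uy\|}2-1\Big)\le\gamma u^q,\qquad 1<q\le2 .$$
(Larger $q$ cannot occur if $\dim X\ge2$.) Theorem 2.2 of [T1] states that for $f\in K$
$$\|f_m\|\le C(q,\gamma)\Big(1+\sum_{k=1}^mt_k^p\Big)^{-1/p},\qquad p:=\frac q{q-1}.\tag{1.1}$$

Later improvements of (1.1) use the entropy numbers $\epsilon_n(K)$, the infimum of the radii for which $2^n$ balls cover $K$. Take $t_k=1$. In a Hilbert space, Siegel and Xu [SX] obtained the entropy rate for power decay, and Li and Siegel [LS] proved $\|f_n\|\le C\epsilon_n(K)$. In spaces with $\rho(u)\le\gamma u^q$, Li [L] proved this inequality with the extra factor $n^{1/q-1/2}\delta_n$. Here $\delta_n$ is the largest Banach–Mazur distance from an $n$-dimensional subspace to $\ell_2^n$. In $L_s$, $2<s<\infty$, Li and Zhang [LZ] reduced the factor to $(1+\ln(n+1))^{1-2/s}$. None of these estimates applies in $L_1$, $L_\infty$ or spaces of continuous functions.

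We replace the modulus of smoothness by the following notion. For $0<r\le1$ put
$$V_r:=\{F\in X^*:\ \|F\|_{\mathcal D}\le1,\ \|F\|\le1/r\},\qquad |x|_r:=\max_{F\in V_r}F(x).$$
The quantity $r|x|_r$ is the $K$-functional of the pair $(X,L)$. We shall use only the evident inequalities
$$\|x\|\le|x|_r\le\min(\|x\|/r,\ \|x\|_K).$$
For a function $E$ write $\Delta E(x,y):=\frac12(E(x+y)+E(x-y))-E(x)$.

**Definition.** Let $\sigma:[0,\infty)\to[0,\infty)$ satisfy $\sigma(0)=0$. A function $E:L\to\mathbb R$ is a *$\sigma$-majorant at scale $r$* if
$$E(x)\ge|x|_r,\qquad \Delta E(x,ug)\le\sigma(u)\qquad(x\in L,\ g\in K,\ u\ge0).$$

A pointwise infimum of such functions is again one. Hence there is a least majorant whenever there is any. Let $\Omega_\sigma(r)$ be its value at $0$, with $\Omega_\sigma(r):=\infty$ if there is none. Put
$$\sigma^*(s):=\sup_{u\ge0}(us-\sigma(u)),\qquad E^*(F):=\sup_{x\in L}(F(x)-E(x)),\qquad \sigma_\theta(u):=\theta u+u^2/2 .$$

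Assume that $\Omega_\sigma(2^{-j})<\infty$ for all $j\ge0$, and let $E_j$ be the least majorant at scale $2^{-j}$. Set
$$H_j:=\max(1,E_j(0)),\qquad S_i:=H_0+\dots+H_i .$$
Call $2^{-i}$ a *level* if $\lfloor\log_2S_{i+1}\rfloor>\lfloor\log_2S_i\rfloor$. There are infinitely many levels. Fix $M\in[4,\infty]$ and put
$$\Phi_m(M):=\Big\{\sum_{k\le m}c_k\varphi_k:\ \sum_{k\le m}t_k|c_k|\le M\Big\},\qquad\Phi_0(M):=\{0\}.$$
The choice $M=\infty$ gives the usual Chebyshev step. A finite $M$ also controls the coefficients.

**Localized Weak Chebyshev Greedy Algorithm (LWCGA($\sigma$)).** Let $f_0:=f\in K$. If a residual vanishes, stop and set all later residuals equal to $0$. Otherwise step $m\ge1$ is as follows.

1). Let $\lambda$ be the largest level not exceeding $\|f_{m-1}\|$, and put
$$W_{m-1}:=\{F\in X^*:\ \|F\|\le1,\ F(f-G)\ge\lambda\ \text{ for all }G\in\Phi_{m-1}(M)\}.$$
Let $r=2^{-j}$, $j\ge0$, be the smallest dyadic number for which
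$$W_{m-1}^r:=\{F\in W_{m-1}:\ \|F\|_{\mathcal D}\le r\}$$
is nonempty. Choose $F_{m-1}$ to minimize $E_j^*(F/r)$ over $W_{m-1}^r$.

2). Take any $\varphi_m\in\mathcal D$ with $F_{m-1}(\varphi_m)\ge t_m\|F_{m-1}\|_{\mathcal D}$.

3). Let $G_m$ be a best approximant to $f$ from $\Phi_m(M)$, and put $f_m:=f-G_m$.

Step 1) is well defined. The set $W_{m-1}$ is nonempty by the Hahn–Banach theorem, and its elements satisfy $\lambda\le F(f)\le\|F\|_{\mathcal D}\le1$. Thus $r$ exists and $\lambda\le r\le1$. The set $W^r_{m-1}$ is convex and weak* compact, and $E_j^*$ is weak* lower semicontinuous. If $X$ is smooth, $M=\infty$, and $\lambda$ is replaced by $\|f_{m-1}\|$, then $W_{m-1}$ consists of the norming functional alone and we recover the WCGA.

Section 2 contains the general error estimate, and (1.1) for the LWCGA as a special case. In Section 3 we prove that $\|f_{Cn}\|\le C\epsilon_n(K)$ for compact $K$ and $t_k=1$ in every Banach space. Compared with [L] and [LZ], both the smoothness assumption and the growing factor disappear. The price is a modified functional and a constant factor in the number of steps.

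Section 3 also improves (1.1) for arbitrary dictionaries in $\ell_s^d$. For $t_k=1$, the estimate (1.1) gives $(s/m)^{1/2}$ when $2\le s<\infty$, and $(\ln d/m)^{1/2}$ in $\ell_\infty^d$ after renorming. We obtain $(\ln(2+d/m)/m)^{1/2}$. Reis and Rothvoss [RR] constructed approximants of this accuracy, even with equal weights, by applying discrepancy theory to a given convex representation of $f$. Here the accuracy is reached by greedy selection.

Section 4 proves a converse for methods with bounded coefficient sums. Section 5 shows that the dependence of step 1) on the dictionary cannot be removed from the entropy estimate. In particular, that estimate is false for the original WCGA in general. We count greedy selections and make no claim about the computational cost of step 1).

Several ingredients have precedents. Inexact norming functionals appear in [T2]. Minimizing a convex potential under the constraints from earlier steps is the principle of totally corrective boosting [WLR]. The construction of smooth functions from martingales goes back to Pisier [P], and is used for pairs of convex sets in [SST]. Coding a sequence by the mistakes of a learner comes from [BPS]. Recently, [BGMM] related the complexity of convex optimization to the sequential fat-shattering dimension. What drives our estimates is the choice of $r$ in step 1). It makes every selection a cut of depth comparable to $t_m$ in the normalized set $V_r$, however small the error is.

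## 2. Rate of approximation of LWCGA

All estimates for the LWCGA hold for every $M\in[4,\infty]$ and every realization.

**Theorem 2.1.** *Let $X$ be a Banach space and $\mathcal D$ a dictionary with $\Omega_\sigma(2^{-j})<\infty$ for all $j\ge0$. Then for any $\tau$ and any $f\in\mathcal A_1(\mathcal D)$, every nonzero residual of LWCGA($\sigma$) satisfies*
$$\sum_{k=1}^m\sigma^*(t_k/8)\le4\sum_{j\ge0:\ 2^{-j}>\|f_m\|/2}\max\big(1,\Omega_\sigma(2^{-j})\big).\tag{2.1}$$

**Theorem 2.2.** *Let $\rho(u)\le\gamma u^q$, $1<q\le2$, and $\sigma(u)=u^q$. Then $\Omega_\sigma(r)\le C(q,\gamma)r^{-p}$ for every dictionary, and LWCGA($\sigma$) satisfies (1.1) for any $\tau$ and any $f\in\mathcal A_1(\mathcal D)$.*

We begin with two lemmas.

**Lemma 2.1.** *Let $E$ be a $\sigma$-majorant at scale $r$. Then $-E(0)\le E^*\le0$ on $V_r$. If $F,F'\in V_r$, $g\in K$ and $(F-F')(g)\ge2s\ge0$, then*
$$E^*(F)+E^*(F')\ge2E^*\Big(\frac{F+F'}2\Big)+2\sigma^*(s).$$

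*Proof.* The lower bound follows by taking $x=0$, and the upper bound from $F(x)\le|x|_r\le E(x)$. For $x\in L$ and $u\ge0$,
$$\begin{aligned}E^*(F)+E^*(F')&\ge F(x+ug)+F'(x-ug)-E(x+ug)-E(x-ug)\\&\ge(F+F')(x)-2E(x)+2(us-\sigma(u)).\end{aligned}$$
Take the supremum over $x$ and $u$. ∎

**Lemma 2.2.** *The sum of $\sigma^*(t_k/8)$ over the steps $k\le m$ performed at a given level $\lambda$ is at most $\sum_{j:\,2^{-j}\ge\lambda}H_j$.*

*Proof.* The norms $\|f_k\|$ do not increase, so these steps are consecutive. During them the sets $W_{k-1}$ decrease, and hence $r$ does not decrease. Therefore the steps $k\le m$ with a given pair $(\lambda,r)$, $r=2^{-j}\ge\lambda$, form an interval $a\le k\le b$. Note that $r^{-1}W^r_{k-1}\subset V_r$.

For such $k$, the minimality of $r$ gives $\|F_{k-1}\|_{\mathcal D}>r/2$. Thus
$$F_{k-1}(\varphi_k)>t_kr/2.\tag{2.2}$$
Let $a\le k<b$. Since $4\varphi_k/t_k\in\Phi_k(M)$ and $F_k\in W_k^r$, we have
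$$4F_k(\varphi_k)/t_k\le F_k(f)-\lambda<r .$$
Together with (2.2) this gives $(F_{k-1}-F_k)(\varphi_k)/r\ge t_k/4$. The midpoint of $F_{k-1}$ and $F_k$ belongs to $W^r_{k-1}$, where $F_{k-1}$ is a minimizer. So Lemma 2.1 yields
$$E_j^*(F_k/r)\ge E_j^*(F_{k-1}/r)+2\sigma^*(t_k/8).$$
Summing, we get $\sum_{a\le k<b}\sigma^*(t_k/8)\le E_j(0)/2$.

For the last step, apply Lemma 2.1 to $F=F_{b-1}/r$ and $F'=-F$. By (2.2) we get $\sigma^*(t_b/2)\le E_j(0)$. The function $\sigma^*$ is convex and vanishes at $0$, so $\sigma^*(t_b/8)\le E_j(0)/4$. The interval therefore contributes at most $H_j$. It remains to sum over $j$. ∎

*Proof of Theorem 2.1.* Let $i\ge0$ be determined by
$$\|f_m\|/2<2^{-i}\le\|f_m\|.\tag{2.3}$$
The right side of (2.1) equals $4S_i$. Let $i'\ge i$ be the least index for which $2^{-i'}$ is a level. Then
$$l:=\lfloor\log_2S_i\rfloor=\lfloor\log_2S_{i'}\rfloor .$$
The first $m$ steps use only levels $2^{-\nu}$ with $\nu\le i'$. For these levels the integers $\lfloor\log_2S_\nu\rfloor$ are distinct and lie in $[0,l]$. By Lemma 2.2 the left side of (2.1) is at most $\sum_{n=0}^l2^{n+1}\le4S_i$. ∎

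*Proof of Theorem 2.2.* We first verify the standard inequality
$$\tfrac12(\|x+y\|^q+\|x-y\|^q)\le\|x\|^q+\Gamma\|y\|^q,\qquad\Gamma:=5+4\gamma.\tag{2.4}$$
Let $\mu:=\frac12(\|x+y\|+\|x-y\|)$. The two norms differ from $\mu$ by at most $\|y\|$. Since $q\le2$, the left side of (2.4) is at most $\mu^q+\|y\|^q$.

If $\|y\|\ge\|x\|$, then $\mu^q\le4\|y\|^q$. Otherwise $\|x\|\le\mu\le2\|x\|$ and $\mu-\|x\|\le\gamma\|y\|^q\|x\|^{1-q}$. The mean value theorem then gives $\mu^q\le\|x\|^q+4\gamma\|y\|^q$. This proves (2.4).

By (2.4) and Young's inequality, the function
$$E(x):=\|x\|^q/\Gamma+\Gamma^{p-1}r^{-p}\ge\|x\|/r\tag{2.5}$$
is a $\sigma$-majorant at scale $r$. Taking $u=(s/2)^{p-1}$ shows that $\sigma^*(s)\ge(s/2)^p$. Now (2.1) gives $\sum_{k\le m}t_k^p\le C(q,\gamma)\|f_m\|^{-p}$. Since $\|f_m\|\le1$, (1.1) follows. ∎

**Remark 2.1.** The proof of Theorem 2.1 does not use the minimality of $E_j$. Any majorants may be used, such as the explicit ones in this paper, with $E_j(0)$ in place of $\Omega_\sigma(2^{-j})$.

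Lemma 2.2 also holds for the levels $\beta^i$, $i\ge0$, where $0<\beta<1$. With these levels $F_{m-1}(f_{m-1})\ge\beta\|f_{m-1}\|$, so the functionals are almost norming. If $H_j=O(2^{j/\alpha})$, summing over the levels gives the same power rate as (2.1), with a constant depending on $\beta$.

## 3. Rate of approximation for compact dictionaries and in $\ell_s^d$

In both theorems of this section the required majorants exist, so that the algorithm is defined.

**Theorem 3.1.** *Let $X$ be any Banach space and let $K=\mathcal A_1(\mathcal D)$ be compact. Suppose that $t_k\ge t>0$ for all $k$, and take $\sigma=\sigma_{t/16}$. Then for any $f\in K$ and $n\ge1$, LWCGA($\sigma$) satisfies*
$$\|f_m\|\le\frac{512}{t}\,\epsilon_n(K)\qquad\text{whenever}\quad m\ge2048\,t^{-2}\ln(512/t)\,n .$$

**Theorem 3.2.** *Let $X=\ell_s^d$, $2\le s\le\infty$, and $\sigma(u)=2u^2$. Then for any dictionary, any $\tau$ and any $f\in\mathcal A_1(\mathcal D)$, LWCGA($\sigma$) satisfies*
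$$\|f_m\|_s\le C\Big(\frac{\ln(2+d/T_m)}{T_m}\Big)^{1/2},\qquad T_m:=1+\sum_{k=1}^mt_k^2 .$$

Both proofs use the following fact.

**Lemma 3.1.** *For a nonempty finite set $\mathcal F\subset V_r$ put $\Lambda_{\mathcal F}(x):=\ln\sum_{F\in\mathcal F}e^{F(x)}$. Then $\Lambda_{\mathcal F}(x)\ge\max_{F\in\mathcal F}F(x)$, and $\Delta\Lambda_{\mathcal F}(x,ug)\le u^2/2$ for $g\in K$.*

*Proof.* The first claim is clear. The second derivative of $u\mapsto\Lambda_{\mathcal F}(x+ug)$ is the variance of the numbers $F(g)\in[-1,1]$ under a probability distribution on $\mathcal F$. It is therefore at most $1$. ∎

*Proof of Theorem 3.1.* Put $\theta:=t/16$. For $r=2^{-j}$, let $P_j\subset K$ have the largest cardinality among sets whose points are at $|\cdot|_r$-distance greater than $\theta/2$ from each other. It is finite by compactness. Also $\#P_j\ge3$, as the set $\{0,g,-g\}$ with $\|g\|>1/2$ shows.

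For $y\in P_j$ choose $F_y\in V_r$ with $F_y(y)=|y|_r$, and let $\mathcal F$ be the set of these functionals. Every $x\in K$ is within $|\cdot|_r$-distance $\theta/2$ of some $y\in P_j$, and then $|x|_r\le F_y(x)+\theta$. By homogeneity,
$$|x|_r\le\max_{F\in\mathcal F}F(x)+\theta\|x\|_K,\qquad x\in L.$$
By Lemma 3.1 and the triangle inequality, $\Lambda_{\mathcal F}(x)+\theta\|x\|_K$ is a $\sigma_\theta$-majorant at scale $r$. Hence
$$H_j\le\ln\#P_j.\tag{3.1}$$

Suppose that $\|f_m\|>512\epsilon_n(K)/t$, and take $i$ from (2.3). Then
$$\epsilon_n(K)<2^{-i}\theta/16.\tag{3.2}$$
We combine the sets $P_j$ from different scales into one separated subset of $K$. Let $b$ be the least integer with $\delta:=2^{-b}\le\theta/16$, so that $2^b<512/t$. Fix $a\in\{0,\dots,b-1\}$, and consider those indices $j_l:=i-a-lb$, $l\ge0$, which are nonnegative. All the sums
$$x=\frac12\sum_l\delta^ly_l,\qquad y_l\in P_{j_l},$$
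belong to $K$. Suppose that two choices of $(y_l)$ first differ at the index $l$. For $r=2^{-j_l}\ge2^{-i}\delta^{-l}$, the corresponding sums satisfy
$$|x-x'|_r>\frac{\delta^l}2\Big(\frac\theta2-\frac{2\delta}{1-\delta}\Big)\ge\frac{\delta^l\theta}8 .$$
Hence $\|x-x'\|\ge r|x-x'|_r>2^{-i}\theta/8$. By (3.2) there are at most $2^n$ choices, that is, $\prod_l\#P_{j_l}\le2^n$. Multiplying over $a$ and using (3.1), we obtain
$$S_i\le bn\ln2<n\ln(512/t).$$

Finally, $\sigma_\theta^*(s)=(s-\theta)_+^2/2$, so $\sigma_\theta^*(t_k/8)\ge t^2/512$. Theorem 2.1 now gives $m<2048\,t^{-2}\ln(512/t)\,n$, which proves the assertion. ∎

*Proof of Theorem 3.2.* Fix $r=2^{-j}$ and put
$$k:=\min(d,r^{-2}),\qquad v:=\min(s,\,2+\ln(d/k)),\qquad Z(x):=k^{1/s-1/v}\|x\|_v .$$
By Hölder's inequality, $Z(g)\le(d/k)^{1/v-1/s}\le e$ for $g\in K$.

For $I\subset\{1,\dots,d\}$ with $\#I=k$, let $U_I$ consist of those $F\in V_r$ which satisfy
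$$\Big|\sum_{i\notin I}F_ix_i\Big|\le Z(x)/r\qquad\text{for all }x.$$
These sets are compact, convex and symmetric. They cover $V_r$. Indeed, let $I$ carry the $k$ largest coordinates of $F\in V_r$ in absolute value, and let $R$ be the rest of $F$. With primes denoting conjugate exponents, $\|R\|_{s'}\le1/r$ and $\|R\|_\infty\le k^{-1/s'}/r$. Hence
$$\|R\|_{v'}\le k^{1/v'-1/s'}/r=k^{1/s-1/v}/r,$$
so that $F\in U_I$.

Let $\pi$ be the restriction to $I$. By the usual volume argument in the span of $\pi U_I$, there is a set $\mathcal F_I\subset U_I$ of at most $5^k$ elements with
$$\pi U_I\subset\pi\mathcal F_I+\tfrac12\pi U_I .$$
Thus each $F\in U_I$ can be written as $F'+F''/2+R$, where $F'\in\mathcal F_I$, $F''\in U_I$, and $R$ vanishes on $I$. The definition of $U_I$ gives $|R(x)|\le5Z(x)/(2r)$. Put $\mathcal F:=\bigcup_I\mathcal F_I$. Taking the maximum over $F\in V_r$ and absorbing the term $|x|_r/2$, we get
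$$|x|_r\le2\max_{F\in\mathcal F}F(x)+5Z(x)/r\le E(x):=2\Lambda_{\mathcal F}(x)+\frac{Z(x)^2}{e^2v}+\frac{50v}{r^2}.$$

For $2\le v<\infty$ one has (see [BCL])
$$\tfrac12(\|x+y\|_v^2+\|x-y\|_v^2)\le\|x\|_v^2+(v-1)\|y\|_v^2 .$$
Together with Lemma 3.1, this gives $\Delta E(x,ug)\le2u^2$ for $g\in K$. Since $\#\mathcal F\le(5ed/k)^k$ and $d/k=\max(1,dr^2)$, we conclude that
$$\Omega_\sigma(r)\le E(0)\le Cr^{-2}\ln(2+dr^2).$$

Here $\sigma^*(t_k/8)=t_k^2/512$. Put $y:=T_m\|f_m\|_s^2$. Summing the last estimate in (2.1), and using $\|f_m\|_s\le1$, we get
$$y\le C\ln(2+yd/T_m)\le C\ln(2+d/T_m)+C\ln(1+y).$$
It follows that $y\le C\ln(2+d/T_m)$. ∎

**Remark 3.1.** If $t_k=t$, the single algorithm LWCGA($\sigma_{t/16}$) attains the rates of Theorems 2.2, 3.1 and 3.2 whenever their hypotheses hold, with constants depending on $t$. Indeed, (2.5) becomes a $\sigma_\theta$-majorant when $\Gamma$ is replaced by $\Gamma/\theta$, for $\theta\le1/2$. The same is true of $4E(x/4)$, where $E$ is the function in the preceding proof.

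## 4. Necessity of the majorant condition

Fix $K$. A *strategy* is a deterministic rule which assigns a functional $Q_k\in X^*$, called a query, to $f$ and $\varphi_1,\dots,\varphi_{k-1}$. A *$t$-realization* in $\mathcal D$ is a sequence of answers $\varphi_k\in\mathcal D$ with $Q_k(\varphi_k)\ge t\|Q_k\|_{\mathcal D}$. Put
$$e_m^B(f):=\inf\Big\{\Big\|f-\sum_{k\le m}c_k\varphi_k\Big\|:\ \sum_{k\le m}|c_k|\le B\Big\}.$$
Note that $K$ is itself a dictionary, and that step 1) of the LWCGA depends on $\mathcal D$ only through $K$.

**Theorem 4.1.** *Let $K$ be the closed convex hull of a dictionary in a Banach space, and let $\alpha>0$. The following are equivalent.*

*(a) For every $\theta>0$ we have $\sup_{0<r\le1}r^{1/\alpha}\Omega_{\sigma_\theta}(r)<\infty$.*

*(b) For every $t\in(0,1]$ there are a strategy and finite constants $B,B'$ such that $e^B_m(f)\le B'm^{-\alpha}$ for all $m\ge1$, all $f\in K$, and all $t$-realizations in all dictionaries with $\mathcal A_1(\mathcal D)=K$.*

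*If these conditions hold, then LWCGA($\sigma_{t/16}$) with $t_k=t$ and $M=4$ is such a strategy, with $B=4/t$.*

The necessity of (a) follows from a statement at one scale.

**Lemma 4.1.** *Let $0<t\le10^{-3}$, $B\ge1$, $m\ge1$ and $0<r\le1$. Suppose that some strategy gives $e_m^B(f)<r/6$ for all $f\in K$ and all $t$-realizations in $\mathcal D=K$. Then, with $\theta:=125t$,*
$$\Omega_{\sigma_\theta}(r)\le Ct^{-1}\ln(2B/t)\,m .$$

*Proof.* Fix $f\in K$ with $\|f\|\ge1/2$ and a norming functional $F_0$ of $f$. Put
$$\mathcal H:=\{h\in X^*:\ h(f)=1,\ \|h\|_{\mathcal D}\le5,\ \|h\|\le5/r\}.$$
If $F\in V_r$, then $\beta:=(1-F(f))/\|f\|$ lies in $[0,4]$ and $F+\beta F_0\in\mathcal H$. Therefore
$$|x|_r\le\sup_{h\in\mathcal H}h(x)+4|F_0(x)|.\tag{4.1}$$

Let $\eta:=\min(t,1/B)$, and let $Y\subset[-5,5]$ be an $\eta$-net of this interval with $J\le6/\eta$ points. We run the strategy on $f$ and use answers of the form
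$$\varphi=\pm(g-yf)/6\in K,\qquad g\in K,\ y\in Y.$$
Call such an answer *consistent* with $h\in\mathcal H$ if $|h(g)-y|\le\eta$. In that case $|h(\varphi)|\le\eta/6$.

No $t$-realization begins with $m$ answers consistent with the same $h$. Otherwise every $G=\sum_{k\le m}c_k\varphi_k$ with $\sum|c_k|\le B$ would satisfy $h(f-G)\ge5/6$, and hence $\|f-G\|\ge r/6$.

We distinguish two types of queries $Q$.

*Type I:* $|Q(f)|\le\|Q\|_{\mathcal D}/20$. Fix $g_Q\in K$ with $Q(g_Q)\ge\|Q\|_{\mathcal D}/2$. For every $y\in Y$ the answer $(g_Q-yf)/6$ is admissible, because $Q$ is at least $\|Q\|_{\mathcal D}/24$ on it.

*Type II:* $|Q(f)|>\|Q\|_{\mathcal D}/20$. Put $P:=Q/Q(f)$, so that $\|P\|_{\mathcal D}\le20$. If $|P(g)-y|\ge120t$, then one of the answers $\pm(g-yf)/6$ is admissible.

Let $\xi_1,\xi_2,\dots$ be independent random signs. Let $(g_k)$ be a predictable sequence in $K$, that is, $g_k$ is a function of $\xi_1,\dots,\xi_{k-1}$. Fix $n\ge m$. A *code* is a pair $(I,w)$, where $I\subset\{1,\dots,n\}$, $\#I\le m$, and $w\in Y^m$. There are at most $(enJ/m)^m$ codes. Each code defines numbers $v_1,\dots,v_n$ by the following procedure, performed for $k=1,\dots,n$.

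- While the current query is of type I, answer it with $(g_Q-yf)/6$, where $y$ is the next unused letter of $w$.
- Once the query is of type II, if $k\notin I$, put $v_k:=P(g_k)$ and leave the query unanswered.
- If instead $k\in I$, take the next letter $y$, put $v_k:=y$, and answer with $\pm(g_k-yf)/6$, choosing the sign so that $Q$ is nonnegative on the answer.

If a letter is needed and none is left, put all remaining $v_k$ equal to $0$. For each fixed code, the sequence $(v_k)$ is predictable and $|v_k|\le20$.

For every $h\in\mathcal H$ and every outcome of the signs, some code satisfies
$$|v_k-h(g_k)|\le121t,\qquad k=1,\dots,n.$$
To construct it, always choose a letter that makes the answer consistent with $h$. Put $k$ into $I$ exactly when $|P(g_k)-h(g_k)|>121t$. All answers are then admissible, so fewer than $m$ letters are used.

The expected maximum of $N$ sums $\sum_{k\le n}\xi_kv_k$, with predictable $|v_k|\le20$, is at most $20\sqrt{2n\ln N}$. This follows from Jensen's inequality and $\cosh z\le e^{z^2/2}$. Hence (4.1) gives
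$$\mathbb E\Big|\sum_{k\le n}\xi_kg_k\Big|_r\le121tn+20\sqrt{2nm\ln(enJ/m)}+4\sqrt n\le\theta n,\tag{4.2}$$
provided that $n:=\lceil C_0t^{-2}\ln(2B/t)\rceil m$ with a sufficiently large absolute constant $C_0$.

Now define
$$E(x):=\sup\mathbb E\Big(\Big|x+\sum_{k\le\nu}\xi_kg_k\Big|_r-\theta\nu\Big).$$
The supremum is over predictable sequences in $K$ and bounded stopping times $\nu\ge0$. Replace $g_k$ by $0$ for $k>\nu$, and apply (4.2) conditionally to consecutive blocks of length $n$. This gives
$$\mathbb E\Big|\sum_{k\le\nu}\xi_kg_k\Big|_r\le\theta n\,\mathbb E\lceil\nu/n\rceil\le\theta\,\mathbb E\nu+\theta n .$$
Consequently $|x|_r\le E(x)\le|x|_r+\theta n$.

The function $E$ is convex. Taking $g_1=g$ and continuing almost optimally from $x\pm g$ shows that $\Delta E(x,g)\le\theta$ for $g\in K$. By convexity, $\Delta E(x,ug)\le\theta u$ for $0\le u\le1$. For $u>1$ put $l:=\lceil u\rceil$ and $g':=ug/l\in K$. Since $\theta\le1/8$,
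$$\Delta E(x,ug)=\sum_{|i|<l}(l-|i|)\,\Delta E(x+ig',g')\le l^2\theta\le u^2/2 .$$
Thus $E$ is a $\sigma_\theta$-majorant at scale $r$, and $E(0)\le\theta n$. ∎

*Proof of Theorem 4.1.* Assume (a). Theorem 2.1 with $\sigma=\sigma_{t/16}$ and $M=4$ bounds $m$ by a constant multiple of $\|f_m\|^{-1/\alpha}$. This is (b) with $B=4/t$.

Assume (b), and let $\theta>0$. Use (b) with $t:=\min(\theta/125,10^{-3})$, increasing $B$ and $B'$ to be at least $1$. Apply Lemma 4.1 with $m:=\lceil(7B'/r)^{1/\alpha}\rceil$. Every $\sigma_{125t}$-majorant is a $\sigma_\theta$-majorant, so (a) follows. ∎

## 5. Rate of approximation of strategies that ignore the dictionary

Call a strategy *blind* if its queries depend only on $X$, $f$ and the previous answers. The WCGA is blind.

**Theorem 5.1.** *Let $1<q<2$ and $p=q/(q-1)$. There is a Banach space $X$ with $\rho(u)\le u^q/q$ and the following property. For every blind strategy and every $m\ge2$ there are a finite dictionary $\mathcal D$, an element $f\in\mathcal D$ and a $1$-realization such that*
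$$\operatorname{dist}(f,\Phi_m)\ge m^{-1/p}/9,$$
*while*
$$\epsilon_{\lceil cm\rceil}(\mathcal A_1(\mathcal D))\le C(c)\,m^{-1/q}\qquad\text{for every }0<c\le1.$$

On these dictionaries a blind strategy does no better than (1.1) after $m$ steps. By Theorem 3.1, the LWCGA with $t_k=1$ has error $O(m^{-1/q})$ on them, and $1/q>1/p$. The proof uses a resisting oracle in the manner of [NY].

*Proof.* Let $\mathcal T$ be the tree of nonempty finite sequences of positive integers, ordered by extension $\preceq$, with coordinate vectors $e_\nu$. Let $X_0$ be the space of complex families $(x_\nu)_{\nu\in\mathcal T}$ for which
$$\|x\|_0:=\sup_\nu\Big|\sum_{\mu\preceq\nu}x_\mu\Big|<\infty .$$
Put $\vartheta:=2/p$. Let $Y$ be the closed real span of the $e_\nu$ in the complex interpolation space $[X_0,\ell_2(\mathcal T)]_\vartheta$, and put $X:=\mathbb Re_*\oplus_qY$. We use the standard inequality $\|x\|\le\|x\|_0^{1-\vartheta}\|x\|_2^\vartheta$ for $x\in Y\cap X_0\cap\ell_2$, and its analogue for operators [BL].

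The map $(x,y)\mapsto(x+y,x-y)$ has norm at most $2$ on $\ell_1^2(X_0)$ and norm $\sqrt2$ on $\ell_2^2(\ell_2)$. Since $1-\vartheta/2=1/q$, interpolation gives
$$\|x+y\|^q+\|x-y\|^q\le2(\|x\|^q+\|y\|^q)$$
in $Y$. The same inequality holds in $\mathbb R$, and hence in $X$. Therefore $\rho(u)\le(1+u^q)^{1/q}-1\le u^q/q$.

A sum of $N$ vectors $\pm e_\mu$ with pairwise incomparable indices has norm at most $N^{1/p}$. It follows that, for any $Q\in X^*$ and $\eta>0$, all but finitely many children $\nu'$ of a given node satisfy
$$|Q(e_\mu)|\le\eta\qquad\text{for all }\mu\succeq\nu'.\tag{5.1}$$

We first construct a symmetric set without normalizing it. Put
$$f:=m^{-1/p}e_*,\qquad a_k:=2-(k-1)/m\quad(1\le k\le m),$$
and let $\nu_0$ be the empty sequence. Given the query $Q_k$, define $z_k$ and $\eta_k$ as follows.

- If $Q_k(f)\ne0$, put $z_k:=0$ and $\eta_k:=|Q_k(f)|/(2m)$.
- If $Q_k(f)=0$ and $Q_k(e_\mu)\ne0$ for some $\mu\succ\nu_{k-1}$, put $z_k:=e_\mu/m$ and $\eta_k:=|Q_k(z_k)|$.
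- In the remaining case put $z_k:=0$ and $\eta_k:=0$.

Choose a child $\nu_k$ of $\nu_{k-1}$ satisfying (5.1) for $Q_k$ and $\eta_k$. In the last case any child will do. Put $g_k:=a_kf+e_{\nu_k}$. Answer with a maximizer $\varphi_k$ of $Q_k$ over $\{\pm g_j,\pm z_j:\ j\le k\}$. Finally, let
$$\mathcal D:=\{\pm f,\ \pm g_k,\ \pm z_k:\ 1\le k\le m\}.$$

Each $\varphi_k$ maximizes $Q_k$ over all of $\mathcal D$. In the first case,
$$|Q_k(g_k)|\ge\Big(a_k-\frac1{2m}\Big)|Q_k(f)| ,$$
and this dominates $|Q_k|$ at $f$ and at $g_l,z_l$ for $l>k$. In the other two cases, $|Q_k|$ is at most $\eta_k=|Q_k(z_k)|$ at these elements.

In the second case $|Q_k(e_\mu)|>\eta_k$, so $\mu$ is not on the path $\nu_1,\dots,\nu_m$. Therefore the functional
$$h(\beta e_*+x):=m^{1/p}\beta-\sum_{k\le m}a_kx_{\nu_k}$$
vanishes on all $g_k$ and $z_k$, and $h(f)=1$. The sum in this formula has norm at most $2$ on $X_0$, by summation by parts, and at most $2\sqrt m$ on $\ell_2$. Thus $\|h\|\le3m^{1/p}$, and
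$$\operatorname{dist}(f,\Phi_m)\ge m^{-1/p}/3 .$$

Next we estimate the entropy. Every element of $\mathcal A_1(\mathcal D)$ has the form
$$\beta f+\sum_{k\le m}b_ke_{\nu_k}+z,\qquad|\beta|\le2,\quad\|b\|_1\le1,\quad\|z\|\le1/m .$$
Fix an integer $1\le l\le m$. Round the partial sums of the positive and negative parts of $b$ down to multiples of $1/l$. This divides the vectors $b$ into at most $\binom{m+l}l^2$ classes.

If $b$ and $b'$ are in one class, then $x:=\sum(b_k-b'_k)e_{\nu_k}$ satisfies $\|x\|_0\le2/l$. Also $\|x\|_2^2\le\|x\|_\infty\|x\|_1\le8/l$. Hence $\|x\|\le3l^{-1/q}$. Dividing the range of $\beta$ into $4l$ equal intervals, we cover $\mathcal A_1(\mathcal D)$ by $4l\binom{m+l}l^2$ sets of diameter at most $6l^{-1/q}$.

Take $l=\lfloor c'm\rfloor$ with $c'=c'(c)>0$ small. For all sufficiently large $m$, the number of sets is at most $2^{cm}$. The remaining values of $m$ are absorbed into $C(c)$.

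It remains to normalize. All $e_\nu$ have norm at most $1$. Moreover $\|e_{\nu_1}\|=1$, because the corresponding coordinate functional has norm $1$ on both $X_0$ and $\ell_2$. The largest norm in $\mathcal D$ is therefore
$$\kappa:=\|g_1\|=(1+2^qm^{-q/p})^{1/q}\in[1,3],$$
and it is known before the first query. Apply the construction to the strategy that divides its inputs by $\kappa$ and passes them to the given strategy. Then $\mathcal D/\kappa$ and $f/\kappa$ have all the stated properties. ∎

## References

[BCL] K. Ball, E. Carlen, E. Lieb, *Sharp uniform convexity and smoothness inequalities for trace norms*, Invent. Math. **115** (1994), 463–482.

[BGMM] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687.

[BL] J. Bergh, J. Löfström, *Interpolation Spaces*, Springer, 1976, Chapters 4 and 5.

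[BPS] S. Ben-David, D. Pál, S. Shalev-Shwartz, *Agnostic online learning*, COLT 2009.

[L] Y. Li, *A new analysis of empirical interpolation methods and Chebyshev greedy algorithms*, arXiv:2401.13985.

[LS] Y. Li, J.W. Siegel, *Entropy-based convergence rates of greedy algorithms*, arXiv:2304.13332.

[LZ] Y. Li, G. Zhang, *Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces*, arXiv:2612.28766.

[NY] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[P] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[RR] V. Reis, T. Rothvoss, *Approximate Carathéodory bounds via discrepancy theory*, arXiv:2207.03614.

[SST] N. Srebro, K. Sridharan, A. Tewari, *On the universality of online mirror descent*, NIPS 2011.

[SX] J.W. Siegel, J. Xu, *Optimal convergence rates for the orthogonal greedy algorithm*, arXiv:2106.15000.

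[T1] V.N. Temlyakov, *Greedy algorithms in Banach spaces*, IMI Preprint 2000:10, University of South Carolina.

[T2] V.N. Temlyakov, *Greedy-type approximation in Banach spaces and applications*, Constr. Approx. **21** (2005), 257–292.

[WLR] M. Warmuth, J. Liao, G. Rätsch, *Totally corrective boosting algorithms that maximize the margin*, ICML 2006.
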